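\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Parity}{\mathtt{Parity}}
\newcommand{\MP}{\mathtt{MeanPayoff}}
\newcommand{\half}{\lfloor n/2 \rfloor}

\title{Separating Automata for Disjunctions\\ with Mean Payoff Objectives: Simpler Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Separating automata reduce games on graphs with $n$ vertices to safety games. Anand, Fijalkow, Goubault-Larrecq, Leroux, and Ohlmann constructed them for the disjunction of a parity and a mean payoff objective, from arbitrary separating automata for the two objectives, and for the disjunction of $k$ mean payoff objectives, with $O(n \log(n) \cdot kN)$ states. Here weights are integers in $[-N,N]$ and mean payoff is defined by the limit inferior. We give simpler proofs of both results. Each proof finds one forbidden cycle in a rejected path, and neither decomposes the graph. The argument for the second result also gives a smaller explicit automaton for the first class of objectives.
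\end{abstract}

\section{Introduction}

Separating automata come from the work of Boja\'nczyk and Czerwi\'nski~\cite{BC18}, who used them to explain the quasipolynomial time algorithm of Calude, Jain, Khoussainov, Li, and Stephan~\cite{CJKLS17} for parity games. Such an automaton accepts only winning sequences, and it accepts every path of a small graph whose infinite paths are all winning. For parity objectives the number of states is governed by universal trees~\cite{JL17,Fij18,CDFJLP19}. Colcombet and Fijalkow~\cite{CF19} extended the approach to positionally determined objectives, and Fijalkow, Gawrychowski, and Ohlmann~\cite{FGO20} applied it to mean payoff.

Anand, Fijalkow, Goubault-Larrecq, Leroux, and Ohlmann~\cite{AFGLO21} then considered disjunctions. Their main result concerns graphs with at most $n$ vertices, priorities in $[0,d]$, integer weights in $[-N,N]$, and the limit inferior version of mean payoff. It has two parts.
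\begin{itemize}
\item Any separating automata $\A_P$ for parity and $\A_{MP}$ for mean payoff can be combined into one of size $O(d \cdot |\A_P| \cdot |\A_{MP}|)$ for their disjunction.
\item The disjunction of $k$ mean payoff objectives has a separating automaton of size $O(n \log(n) \cdot kN)$.
\end{itemize}
Their proofs analyse the structure of a winning graph. The first selects a subgraph satisfying mean payoff and uses it to show that a second auxiliary graph satisfies parity. The second decomposes the graph into strongly connected components, embeds the sequence of their sizes into a universal sequence, and follows the run along this embedding. Both results also appear in~\cite[Sections 8 and 9]{CFGO22}, where the second is again obtained by a reduction to strongly connected graphs. We know of no other proofs.

\medskip
Our goal is to prove both parts more simply. We start from a \emph{rejected path} and find a single cycle showing that the graph is not winning. In the first part this makes the mean payoff subgraph unnecessary. In the second, the components, the universal sequences, and the embeddings are all replaced by one observation: if the beginning and the end of a path each visit more than half of its vertices, then they meet, so the middle of the path lies on a cycle.

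The simplification lies in the arguments, and the automata owe much to earlier work. Our first automaton is that of~\cite{AFGLO21}, up to its initial state. The second is a recursive variant of theirs and uses their sequential product. Its halving recursion goes back to universal trees~\cite{JL17,Fij18}, and the fact that two disjoint sets cannot both hold more than half of the vertices also drives the parity algorithms of Lehtinen~\cite{Leh18} and Parys~\cite{Par19}. Lemma~\ref{lem:bad} merges the two pumping arguments of~\cite{AFGLO21}; see also~\cite{VCDHRR15}. The proofs of our three theorems rely on no outside result.

\medskip
Section~\ref{sec:prelim} contains the definitions and two elementary lemmas on cycles. The two parts are Theorem~\ref{thm:pmp} in Section~\ref{sec:pmp} and Theorem~\ref{thm:mp} in Section~\ref{sec:mp}. Algorithms and related work are discussed in Subsections~\ref{subsec:pmpalgo} and~\ref{subsec:mpalgo}. Subsection~\ref{subsec:both} is a complement, which adds priorities to the proof of Theorem~\ref{thm:mp}.

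\section{Preliminaries}
\label{sec:prelim}

Throughout, $n,d,k,N$ are positive integers, $[i,j]$ is an interval of integers, and logarithms are in base~$2$.

\subsection{Graphs, automata, and objectives}

\paragraph*{Graphs}
Graphs are finite and directed, and their edges are labelled by colours. Paths may repeat vertices and edges. A \emph{cycle} is a finite path with at least one edge that ends where it starts. A path $\pi$ \emph{carries} a cycle if every edge of that cycle occurs in $\pi$. When counting the vertices visited by a path, we count distinct vertices and include the endpoints.

An \emph{objective} $\Omega$ is a set of infinite words of colours. A graph \emph{satisfies} $\Omega$ if all its infinite paths are labelled by words in $\Omega$. All objectives below are \emph{prefix independent}: adding or removing a finite prefix does not affect membership.

\paragraph*{Automata}
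An \emph{automaton} $\A$ has a finite set of states, whose number is its size $|\A|$, an initial state, and a deterministic partial transition function $\delta$. It \emph{rejects} a finite or infinite word if the run meets an undefined transition. Otherwise it \emph{accepts} the word. Thus a rejected infinite word has a rejected finite prefix. An automaton reads a path by reading its colours.

\begin{definition}
An automaton is \emph{$(n,\Omega)$-separating} if it is
\begin{itemize}
\item \emph{sound}: every infinite word it accepts is in $\Omega$; and
\item \emph{complete}: it accepts every infinite path of every graph that has at most $n$ vertices and satisfies $\Omega$.
\end{itemize}
\end{definition}

\paragraph*{Parity}
The objective $\Parity_d$ consists of the sequences of priorities in $[0,d]$ whose limit superior is even. A cycle is \emph{odd} if its largest priority is odd. A graph that does not satisfy $\Parity_d$ has an odd cycle: cut a losing path at two sufficiently late occurrences of an edge whose priority is the limit superior.

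\paragraph*{Mean payoff}
The objective $\MP_N$ consists of the sequences $w_1 w_2 \dots$ of weights in $[-N,N]$ with $\liminf_t \frac1t (w_1 + \dots + w_t) \ge 0$. A cycle is \emph{negative} if its total weight is negative. In a graph with at most $n$ vertices and no negative cycle, every finite path has weight at least $-(n-1)N$, because deleting cycles leaves at most $n-1$ edges. In particular such a graph satisfies $\MP_N$.

This bound gives the usual counter automaton $\M_n$~\cite{BCDGR11,FGO20}. Its states are $[0,(n-1)N]$, it starts in $0$, and $\delta(c,w) = \max(0,c-w)$ whenever this is a state. It rejects exactly the words with a factor of weight less than $-(n-1)N$. Since a graph satisfying $\MP_N$ has no negative cycle, $\M_n$ is $(n,\MP_N)$-separating. Its size is at most $nN$.

\subsection{Cycles}

\begin{lemma}
\label{lem:reject}
Let $\pi$ be a finite path visiting at most $n$ vertices. If an $(n,\Parity_d)$-separating automaton rejects $\pi$, then $\pi$ carries an odd cycle. If an $(n,\MP_N)$-separating automaton rejects $\pi$, then $\pi$ carries a negative cycle.
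\end{lemma}

\begin{proof}
Take the graph formed by $\pi$ and a loop of colour $0$ on its last vertex. It has a rejected infinite path, so it does not satisfy the objective. Hence it has an odd, respectively negative, cycle, and this cycle remains so when the added loop is deleted from it.
\end{proof}

Now let a colour consist of a priority in $[0,d]$ and $k$ weights in $[-N,N]$. Write $\MP_N^i$ for the mean payoff objective on the $i$-th weight, and let
\[
\Omega_{d,k} = \Parity_d \vee \MP_N^1 \vee \dots \vee \MP_N^k
\]
be the set of words satisfying at least one of these $k+1$ objectives. Call a cycle \emph{bad} if it is odd and, for each $i \in [1,k]$, it carries a cycle that is negative in coordinate $i$.

\begin{lemma}
\label{lem:bad}
A graph satisfying $\Omega_{d,k}$ has no bad cycle.
\end{lemma}

\begin{proof}
Let $\gamma$ be a bad cycle, carrying the cycles $\gamma_1,\dots,\gamma_k$. Choose $\varepsilon > 0$ such that each $\gamma_i$ has average weight less than $-\varepsilon$ in coordinate $i$. Go around $\gamma$ forever, assigning the laps to $i = 1,\dots,k$ in rotation. During a lap assigned to $i$, stop at the first vertex of $\gamma_i$ and repeat $\gamma_i$ until the whole path so far has average less than $-\varepsilon$ in coordinate $i$. This happens because the average tends to that of $\gamma_i$.

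The resulting path violates every $\MP_N^i$. The edges it takes infinitely often are exactly those of $\gamma$, so it also violates $\Parity_d$.
\end{proof}

\subsection{Solving games}

This subsection is standard and is used only for the algorithmic consequences.

In a \emph{game}, each vertex of a graph belongs to Eve or to Adam, and the owner of the current vertex chooses the next edge. Eve wins if the resulting path satisfies $\Omega$. \emph{Solving} the game means deciding whether she has a winning strategy from a given vertex. The graph is given by lists of incoming and outgoing edges. We assume that every vertex has an outgoing edge, since a sink can be given a loop that is losing for its owner.

An objective is \emph{positionally determined} if, whenever Eve wins, she can do so by fixing one outgoing edge at each of her vertices. We use the known facts that $\Parity_d \vee \MP_N$~\cite{CHJ05} and $\bigvee_i \MP_N^i$~\cite{Kop06,VCDHRR15} are positionally determined; see also~\cite{CFGO22}.

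Treat an undefined transition as having the value $\top$. An automaton is \emph{monotone} if its states are linearly ordered, with the initial state least and $\top$ above all states, and every map $\delta(\cdot,c)$ is non-decreasing. In the next lemma, computing a transition, comparing two states, and taking the predecessor of a state each count as one operation.

\begin{lemma}[\cite{BC18,CFGO22}]
\label{lem:games}
Let $\Omega$ be prefix independent and positionally determined, and let $\A$ be $(n,\Omega)$-separating. Games with objective $\Omega$, $n$ vertices, and $m$ edges can be solved in $O(m |\A|)$ operations. If $\A$ is monotone, this can be done while storing only $O(n)$ states and integers bounded by $m$.
\end{lemma}

\begin{proof}
Let $\A$ read the play, and ask Eve to avoid rejection. This is a safety game with $O(m|\A|)$ edges, which can be solved in linear time. If Eve wins it, she wins the original game by soundness. Conversely, the part of the graph reachable under a positional winning strategy satisfies $\Omega$, so that strategy avoids rejection by completeness.

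If $\A$ is monotone, store one state $f(v)$ per vertex, initially the largest. Call an edge $(v,c,v')$ safe if $\delta(f(v),c) \le f(v')$. As long as some $v$ is a vertex of Eve with no safe outgoing edge, or of Adam with an unsafe one, decrease $f(v)$ by one step. Below the least state we put a value $\bot$, at which $v$ is no longer examined. Throughout, Eve loses from $(v,q)$ for all $q > f(v)$. At the end, monotonicity lets her maintain $q \le f(v)$ forever, so she wins from $v$ if and only if $f(v) \ne \bot$. By keeping the number of safe edges out of each vertex and a list of vertices to be decreased, each decrease takes time proportional to the degree of $v$.
\end{proof}

\section{Disjunction of parity and mean payoff}
\label{sec:pmp}

In this section a colour is a pair of a priority and a weight, and the objective is $\Omega_{d,1} = \Parity_d \vee \MP_N$.

\subsection{Separating automata}

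\begin{theorem}[\cite{AFGLO21}]
\label{thm:pmp}
If $\A_P$ is $(n,\Parity_d)$-separating and $\A_{MP}$ is $(n,\MP_N)$-separating, then there is an $(n,\Parity_d \vee \MP_N)$-separating automaton of size $(d+1) \cdot |\A_P| \cdot |\A_{MP}|$.
\end{theorem}

\begin{proof}
The automaton cuts its input into \emph{blocks}. It runs $\A_{MP}$ on the weights, and each time $\A_{MP}$ rejects, it ends the current block, feeds the largest priority of that block to $\A_P$, and restarts $\A_{MP}$. It rejects when $\A_P$ does. Formally, let $q_0$ and $s_0$ be the initial states of $\A_P$ and $\A_{MP}$. The automaton starts in $(0,q_0,s_0)$, and
\[
\delta((p,q,s),(p',w)) =
\begin{cases}
(\max(p,p'),\, q,\, \delta_{MP}(s,w)) & \text{if $\delta_{MP}(s,w)$ is defined,}\\
(0,\, \delta_P(q,\max(p,p')),\, s_0) & \text{otherwise.}
\end{cases}
\]

\emph{Soundness.} If an accepted infinite word has finitely many blocks, then $\A_{MP}$ accepts what follows them, so the word satisfies $\MP_N$. Otherwise $\A_P$ accepts the infinite sequence of block maxima. This sequence has the same limit superior as the priorities of the word, which therefore satisfies $\Parity_d$.

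\emph{Completeness.} Suppose that a path in a graph $G$ with at most $n$ vertices is rejected. Its shortest rejected prefix is a concatenation of blocks. Replace each block by a single edge with the same endpoints, labelled by the largest priority of the block. The new path is rejected by $\A_P$, so it carries an odd cycle by Lemma~\ref{lem:reject}. Expand the edges of this cycle back into blocks. The result is an odd cycle of $G$ containing a whole block. That block is rejected by $\A_{MP}$, so it carries a negative cycle, again by Lemma~\ref{lem:reject}. We have found a bad cycle, and by Lemma~\ref{lem:bad} the graph $G$ does not satisfy $\Omega_{d,1}$.
\end{proof}

\subsection{The complexity of solving the games}
\label{subsec:pmpalgo}

These games were introduced, from the side of the player with the conjunctive objective, by Chatterjee, Henzinger, and Jurdzi\'nski~\cite{CHJ05}. Daviaud, Jurdzi\'nski, and Lazi\'c~\cite{DJL18} solved them in pseudo-quasi-polynomial time. A recent preprint~\cite{OAI26} announces quasipolynomial time with weights in binary, so we do not claim that the bounds below are the best available.

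For even $d$ there is an $(n,\Parity_d)$-separating automaton of size $O\bigl(n \binom{\lceil \log n \rceil + d/2 - 1}{\lceil \log n \rceil}\bigr)$~\cite{JL17,CDFJLP19,CFGO22}. Applying Theorem~\ref{thm:pmp} to it and to $\M_n$ gives an automaton of size
\begin{equation}
\label{eq:old}
O\left(d n^2 N \binom{\lceil \log n \rceil + d/2 - 1}{\lceil \log n \rceil}\right).
\end{equation}
By Lemma~\ref{lem:games}, the games can be solved in $m$ times this many operations, which is the time bound of~\cite{AFGLO21}. Subsection~\ref{subsec:both} improves on~\eqref{eq:old} and deals with space.

\section{Disjunction of mean payoff}
\label{sec:mp}

Colours are now vectors in $[-N,N]^k$, and the objective is $\bigvee_{i \in [1,k]} \MP_N^i$. We regard it as $\Omega_{1,k}$ with every priority equal to $1$. Then every cycle is odd, and Lemma~\ref{lem:bad} applies.

\subsection{Separating automata}

The \emph{sequential product} $\langle \B_1,\dots,\B_r \rangle$ runs the automata $\B_1,\dots,\B_r$ one after the other. It is their disjoint union, started in the initial state of $\B_1$, with each undefined transition of $\B_j$ redirected to the initial state of $\B_{j+1}$ for $j < r$. Two properties are immediate.
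\begin{itemize}
\item An accepted infinite word has a suffix accepted by some $\B_j$. Hence, for a prefix independent objective, a product of sound automata is sound.
\item A rejected finite word can be written $u_1 \cdots u_r$, where $\B_j$ rejects $u_j$ for each $j$.
\end{itemize}
We also allow the \emph{empty automaton}. It has no states, rejects every word including the empty one, and is skipped in products. Both properties still hold.

\begin{theorem}[\cite{AFGLO21}]
\label{thm:mp}
There is an $(n,\bigvee_{i \in [1,k]} \MP_N^i)$-separating automaton of size at most $knN(\lfloor \log n \rfloor + 1)$.
\end{theorem}

\begin{proof}
Let $\M_n^i$ be $\M_n$ reading coordinate $i$. Let $\A_0$ be empty, and for $n \ge 1$ let
\[
\A_n = \langle \A_{\half},\ \M_n^1,\dots,\M_n^k,\ \A_{\half} \rangle .
\]
The recursion has $\lfloor \log n \rfloor + 1$ levels, each contributing at most $knN$ states. The automaton $\A_n$ is sound, being a product of sound automata.

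For completeness, fix a graph satisfying the objective. We show by induction on $n \ge 0$ that
\begin{center}
\emph{every finite path rejected by $\A_n$ visits more than $n$ vertices.}
\end{center}
For $n = 0$ this holds because every path visits a vertex. Let $n \ge 1$, and suppose that a rejected path $\pi$ visits at most $n$ vertices. Write
\[
\pi = \alpha\, \mu_1 \cdots \mu_k\, \beta ,
\]
where $\A_{\half}$ rejects $\alpha$ and $\beta$, and $\M_n^i$ rejects $\mu_i$. By induction, $\alpha$ and $\beta$ each visit at least $\half + 1 > n/2$ vertices, so they have a vertex in common. The portion of $\pi$ from a visit to this vertex in $\alpha$ to a visit in $\beta$ is a cycle containing $\mu_1 \cdots \mu_k$. By Lemma~\ref{lem:reject}, each $\mu_i$ carries a cycle that is negative in coordinate $i$. We have found a bad cycle, contradicting Lemma~\ref{lem:bad}.
\end{proof}

Only the count of states depends on the choice of $\M_n$. As in~\cite{AFGLO21}, any family of separating automata for mean payoff can be used instead.

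\subsection{The complexity of solving the games}
\label{subsec:mpalgo}

Velner et al.~\cite{VCDHRR15} solved these games in time $O(m n^2 k N)$, and~\cite{AFGLO21} improved this to the bound below. Both bounds are pseudopolynomial. For a single mean payoff objective, strongly polynomial bounds of high degree have recently been announced; see~\cite{Com26} and the references there.

\begin{corollary}[\cite{AFGLO21}]
Games with $n \ge 2$ vertices, $m$ edges, and objective $\bigvee_{i \in [1,k]} \MP_N^i$ can be solved in time $O(m \cdot n \log(n) \cdot kN)$ and working space $O(n)$, on a RAM with words of $O(\log(mkN))$ bits.
\end{corollary}

\begin{proof}
The counters are monotone. So is a sequential product of monotone automata, when its factors are ordered from left to right. Once unfolded, $\A_n$ is a product of fewer than $2n$ groups $\langle \M_x^1,\dots,\M_x^k \rangle$, and we store their parameters $x$ in a table. A state is a triple (group, coordinate, counter value), and the order is lexicographic. Each operation on states thus takes constant time, and Lemma~\ref{lem:games} applies.
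\end{proof}

\subsection{Adding a parity objective}
\label{subsec:both}

With general priorities, the cycle found in the proof of Theorem~\ref{thm:mp} need not be odd. One more factor in the middle of the product forces it to be.

\begin{theorem}
\label{thm:both}
Let $h = \lceil d/2 \rceil$. There is a monotone $(n,\Omega_{d,k})$-separating automaton of size at most
\[
2knN \binom{\lfloor \log n \rfloor + 1 + h}{h}.
\]
\end{theorem}

\begin{proof}
We define automata $\B_{n,p}$ whose transitions use only priorities at most $p$, and take $\B_{n,d}$. Let $\B_{0,p}$ be empty. For $n \ge 1$ there are three cases.
\begin{itemize}
\item $\B_{n,0}$ has one state, with a loop for every colour of priority $0$.
\item For even $p > 0$, $\B_{n,p}$ is $\B_{n,p-1}$ with added transitions from every state to the initial state on every colour of priority $p$.
\item For odd $p$, the counters ignore priorities and we take the following product over the colours of priority at most $p$:
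\[
\B_{n,p} = \langle \B_{\half,p},\ \B_{n,p-1},\ \M_n^1,\dots,\M_n^k,\ \B_{\half,p} \rangle .
\]
\end{itemize}
All claims are proved by induction on $n+p$. Monotonicity is preserved by products and by adding colours on which $\delta$ is constant. Soundness is preserved by products. For even $p$, an accepted infinite word either has infinitely many priorities $p$, and then satisfies parity, or has a suffix accepted by $\B_{n,p-1}$.

For completeness, fix a graph satisfying $\Omega_{d,k}$. We claim that a finite path with priorities at most $p$ that is rejected by $\B_{n,p}$ visits more than $n$ vertices. This is clear if $n = 0$ or $p = 0$. For even $p > 0$, cut the path at the point of rejection; its longest suffix without priority $p$ is rejected by $\B_{n,p-1}$, and induction applies. For odd $p$, suppose that the path visits at most $n$ vertices, and write it as $\alpha\, \mu_0\, \mu_1 \cdots \mu_k\, \beta$ according to the product. As before, $\alpha$ and $\beta$ meet, which gives a cycle containing $\mu_0 \mu_1 \cdots \mu_k$ and carrying a negative cycle in each coordinate. Since $\mu_0$ is rejected by $\B_{n,p-1}$ and visits at most $n$ vertices, by induction it contains the priority $p$. So the cycle is bad, contradicting Lemma~\ref{lem:bad}.

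Finally, let $T(n,h) = |\B_{n,2h}|$, which equals $|\B_{n,2h-1}|$ for $h \ge 1$. We have $T(0,h) = 0$, $T(n,0) \le 1$, and
\[
T(n,h) \le 2\,T(\half,h) + T(n,h-1) + knN \qquad (n,h \ge 1).
\]
Pascal's rule gives $T(n,h) \le knN \bigl(2\binom{\ell+h}{h} - 1\bigr)$, where $\ell = \lfloor \log n \rfloor + 1$.
\end{proof}

To compare this with~\eqref{eq:old}, let $n \ge 2$, $k = 1$, $d = 2h$, and $L = \lceil \log n \rceil$. Then
\[
\binom{L+1+h}{h} = \frac{(L+h)(L+h+1)}{h(L+1)} \binom{L+h-1}{L} \le h(L+2) \binom{L+h-1}{L},
\]
so Theorem~\ref{thm:both} improves the bound~\eqref{eq:old} by a factor of order at least $n/\log n$. Since the automaton is monotone, Lemma~\ref{lem:games} solves the games of Section~\ref{sec:pmp} in $O(m|\B_{n,d}|)$ operations while storing $O(n)$ states and integers. It is in this sense that we recover the $O(n)$ space bound stated in~\cite{AFGLO21}. We count a state as one unit, and when $d$ is unbounded a state need not fit in a constant number of the $(\log n + \log N)$-bit words used there.

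\section*{Conclusions}

Both separation results of~\cite{AFGLO21} follow from the same principle: a rejected path with few vertices carries a bad cycle. For parity and mean payoff, the cycle is supplied by the parity automaton. For several mean payoff objectives, it is closed by the two ends of the path, and the same argument handles priorities without using an existing construction for parity. We have not addressed the question of matching lower bounds raised in~\cite{AFGLO21}, except that Theorem~\ref{thm:both} shows that~\eqref{eq:old} is not tight.

\begin{thebibliography}{99}

\bibitem{AFGLO21}
A.~Anand, N.~Fijalkow, A.~Goubault-Larrecq, J.~Leroux, and P.~Ohlmann.
New algorithms for combinations of objectives using separating automata.
In \emph{GandALF}, 2021. arXiv:2109.08322.

\bibitem{BC18}
M.~Boja\'nczyk and W.~Czerwi\'nski.
\emph{An Automata Toolbox}. Lecture notes, University of Warsaw, 2018.

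\bibitem{BCDGR11}
L.~Brim, J.~Chaloupka, L.~Doyen, R.~Gentilini, and J.-F.~Raskin.
Faster algorithms for mean-payoff games.
\emph{Formal Methods in System Design}, 38(2), 2011.

\bibitem{CJKLS17}
C.~S.~Calude, S.~Jain, B.~Khoussainov, W.~Li, and F.~Stephan.
Deciding parity games in quasipolynomial time.
In \emph{STOC}, 2017.

\bibitem{CHJ05}
K.~Chatterjee, T.~A.~Henzinger, and M.~Jurdzi\'nski.
Mean-payoff parity games.
In \emph{LICS}, 2005.

\bibitem{CF19}
T.~Colcombet and N.~Fijalkow.
Universal graphs and good for games automata: new tools for infinite duration games.
In \emph{FoSSaCS}, 2019.

\bibitem{CFGO22}
T.~Colcombet, N.~Fijalkow, P.~Gawrychowski, and P.~Ohlmann.
The theory of universal graphs for infinite duration games.
\emph{Logical Methods in Computer Science}, 18(3), 2022. arXiv:2104.05262.

\bibitem{Com26}
C.~Comin.
Explicit strongly polynomial bounds for mean-payoff and parity games.
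arXiv:2612.09645, 2026.

\bibitem{CDFJLP19}
W.~Czerwi\'nski, L.~Daviaud, N.~Fijalkow, M.~Jurdzi\'nski, R.~Lazi\'c, and P.~Parys.
Universal trees grow inside separating automata: quasi-polynomial lower bounds for parity games.
In \emph{SODA}, 2019.

\bibitem{DJL18}
L.~Daviaud, M.~Jurdzi\'nski, and R.~Lazi\'c.
A pseudo-quasi-polynomial algorithm for mean-payoff parity games.
In \emph{LICS}, 2018.

\bibitem{Fij18}
N.~Fijalkow.
An optimal value iteration algorithm for parity games.
arXiv:1801.09618, 2018.

\bibitem{FGO20}
N.~Fijalkow, P.~Gawrychowski, and P.~Ohlmann.
Value iteration using universal graphs and the complexity of mean payoff games.
In \emph{MFCS}, 2020.

\bibitem{JL17}
M.~Jurdzi\'nski and R.~Lazi\'c.
Succinct progress measures for solving parity games.
In \emph{LICS}, 2017.

\bibitem{Kop06}
E.~Kopczy\'nski.
Half-positional determinacy of infinite games.
In \emph{ICALP}, 2006.

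\bibitem{Leh18}
K.~Lehtinen.
A modal $\mu$ perspective on solving parity games in quasi-polynomial time.
In \emph{LICS}, 2018.

\bibitem{OAI26}
OpenAI.
Mean-payoff parity games in quasipolynomial time.
Preprint, \texttt{github.com/openai/math}, October 2026.

\bibitem{Par19}
P.~Parys.
Parity games: Zielonka's algorithm in quasi-polynomial time.
In \emph{MFCS}, 2019.

\bibitem{VCDHRR15}
Y.~Velner, K.~Chatterjee, L.~Doyen, T.~A.~Henzinger, A.~Rabinovich, and J.-F.~Raskin.
The complexity of multi-mean-payoff and multi-energy games.
\emph{Information and Computation}, 241, 2015.

\end{thebibliography}

\end{document}
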